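# The one-dimensional structure of active prediction in zero-field ferromagnetic Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a labeling drawn from a ferromagnetic Ising model with no external field, we consider adaptively querying a few vertices in order to predict the rest. On a chain this is done by evenly spaced queries followed by binary search. We show that every graph, with arbitrary non-negative interactions, reduces to this case up to polylogarithmic factors. If some strategy with $B$ queries has expected average error at most $\varepsilon$, then the vertices lie along $B\,\mathrm{polylog}(B/\varepsilon)$ geodesics of the metric $P(\sigma_u\ne\sigma_v)$, with average deviation $\varepsilon\,\mathrm{polylog}(B/\varepsilon)$. Binary search along these geodesics is optimal up to such factors in budget and error. The strategy can be computed in polynomial time from $O(\varepsilon^{-1}\log n)$ sample labelings, without knowing the graph. We then show that the continuous chain has no isotropic analogue. In dimension two or more, every limit of zero-field ferromagnets that is continuous in probability and invariant under rigid motions is constant.

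## 1 Introduction

Suppose that the vertices of a graph carry hidden labels drawn from a graphical model, and that we may look at a few of them, one at a time, before guessing the others. Mahalanabis and Štefankovič [19] posed this problem and solved it, up to constant factors, for a continuous limit of the ferromagnetic Ising chain of length at least one. Their strategy queries evenly spaced points and then runs binary search between neighbors that disagree. They asked whether approximately optimal strategies can be found for other models, and whether a strategy this simple stays optimal on more general graphs, such as trees.

We show that, for ferromagnets with no external field, the chain is essentially the only case. The graph need not contain any useful paths. The chains are found instead in the metric given by the probability that two labels differ.

Whenever $B$ adaptive queries achieve error $\varepsilon$, the vertices can be arranged in about $B$ lists. Up to an error of about $\varepsilon$, the labels change sign at most once along each list (Theorem 1). Here "about" hides factors polylogarithmic in $B/\varepsilon$, which do not depend on the graph, its size or the temperature. The statement has content when $\varepsilon$ is below an inverse power of $\log B$. Thus pair correlations determine the optimal tradeoff between queries and error up to these factors. The corresponding strategy can be learned efficiently from sample labelings (Theorem 2).

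One may also ask for a version of the continuous chain in the plane, as a model for images with sharp boundaries. We prove that there is no isotropic one. Even with hidden vertices and interactions of any range, a limit of zero-field ferromagnets that is continuous in probability and invariant under rigid motions is constant (Theorem 3).

### 1.1 Related work

Krause and Guestrin [17] compute optimal observation plans on chains and prove hardness on polytrees. Jun and Nowak [13] study a greedy heuristic for the Ising model on general graphs. The guarantees in [9, 2, 12, 4] concern worst-case labelings and are stated in terms of cuts. The algorithm of [4] also uses binary search, along shortest paths of the given graph. As far as we know, the covering theorem and Theorem 3 are new.

Lassas and Siltanen [18] show that one particular family of priors, based on total variation, loses its sharp edges in the continuum. Isotropic planar Markov fields with sharp boundaries do exist [1], and Theorem 3 shows that they are not limits of ferromagnets.

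Our proofs borrow several ideas. The lower bound obtained by assuming that all answers agree is from [19]. Proposition 3 applies the four-copy method of Ellis and Monroe [5] to boundary conditions. Its first part is the positive temperature form of the monogamy inequality for minimum cuts [10]. Its second part resembles a percolation inequality in [16]. Proposition 7 uses Gomory–Hu trees [8, 7], and adapts optimal partitions [3], pendant pairs [20] and the counting of near-minimum cuts [14].

## 2 The model

A *ferromagnet* on a finite set $V$ is the distribution on $\{-1,+1\}^V$ given by

$$P(\sigma)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v\Big),\qquad J_{uv}\ge 0 .$$

It is invariant under $\sigma\mapsto-\sigma$. Every marginal satisfies the lattice condition

$$P(x)P(y)\le P(x\vee y)P(x\wedge y). \tag{1}$$

Hence, given the labels of some vertices, the other labels are positively associated and stochastically increasing in the given ones [6, 15]. We write $P_T$ for $P$ conditioned on all labels in $T$ being $+1$.

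Fix a set $V_0\subseteq V$ of $n$ *targets* (in [19], $V_0=V$). A strategy with *budget* $B$ adaptively queries at most $B$ vertices of $V$ and then predicts the labels of the targets. Its *error* is the expected fraction of targets predicted wrongly.

Let $d(u,v)=P(\sigma_u\ne\sigma_v)$. The *excess* of $v$ over a pair $(a,b)$, where $a=b$ is allowed, is

$$\mathrm{exc}(v;a,b)=P(\sigma_v\neq\sigma_a=\sigma_b)=\frac{d(a,v)+d(v,b)-d(a,b)}{2}.$$

It measures how far $v$ is from lying on a geodesic between $a$ and $b$. The *average excess* of a family of pairs is the average, over targets $v$, of the smallest excess of $v$ over a pair in the family.

**Question 1** *Which ferromagnets can be predicted with few queries, and by what strategy?*

Let $B\ge1$, $0<\varepsilon\le1/2$ and $\lambda=\lceil\log_2(4B/\varepsilon)\rceil$. Unless we say otherwise, $C$ denotes an absolute constant that may change from line to line.

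**Theorem 1.** *Consider any ferromagnet and any set of targets. If some strategy with budget $B$ has error at most $\varepsilon$, then some family of at most $B\lambda^C$ pairs of targets has average excess at most $\varepsilon\lambda^C$. Conversely, if $k$ pairs of targets have average excess at most $\varepsilon$, then some strategy with budget $O(k\log^2(1/\varepsilon))$ has error $O(\varepsilon\log(1/\varepsilon))$.*

**Theorem 2.** *There is a polynomial time algorithm with the following property. It is given $B$, $\varepsilon$ and $O(\varepsilon^{-1}\log(2n/\delta))$ independent samples of the target labels of an unknown ferromagnet. It outputs a strategy with budget $B\lambda^C$ that queries only targets. If some strategy with budget $B$ has error at most $\varepsilon$, then with probability at least $1-\delta$ the output has error at most $\varepsilon\lambda^C$.*

For an explicitly given ferromagnet, sufficiently accurate samples can be generated in polynomial time [11, 21].

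Call a random field of $\pm1$ labels an *Ising limit* if each of its finite marginals is a limit of marginals of ferromagnets. The continuous chain of [19] is an Ising limit on the line. It is continuous in probability, that is, $d(x,y)\to0$ as $y\to x$.

**Question 2** *Does the continuous chain have an isotropic analogue in higher dimensions?*

**Theorem 3.** *Let $\sigma$ be an Ising limit on a Euclidean space of dimension at least two. Suppose that it is continuous in probability and that its law is invariant under rigid motions. Then $\sigma_x=\sigma_y$ almost surely, for all $x$ and $y$.*

The proofs of the first part of Theorem 1 and of Theorem 3 are deferred to Sections 5 and 6. We first describe the strategy.

## 3 Prediction along chains

Vertices with small excess over the same pair are almost linearly ordered.

**Proposition 1.** *For any set $T$ and any vertices $t,u,v$,*

$$P_T(\sigma_t=\sigma_u=-1,\sigma_v=1)\,P_T(\sigma_t=\sigma_v=-1,\sigma_u=1)\le P_T(\sigma_t=1,\sigma_u=-1)\,P_T(\sigma_t=1,\sigma_v=-1).$$

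Proof: The left side vanishes unless $t,u,v$ are distinct and outside $T$. Apply (1) to the labelings $(+,-,-,+)$ and $(-,+,-,+)$ of $(T,t,u,v)$. Their join is $(+,+,-,+)$ and their meet is $(-,-,-,+)$. Now negate the second labeling and the meet. ■

Fix $(a,b)$ and let $\mathrm{inv}(u,v)$ be the event $\sigma_u=\sigma_b\ne\sigma_a=\sigma_v$. Taking $T=\{a\}$ and $t=b$ gives

$$P(\mathrm{inv}(u,v))\,P(\mathrm{inv}(v,u))\le \mathrm{exc}(u;a,b)\,\mathrm{exc}(v;a,b). \tag{2}$$

We build the strategy from any distribution $\hat P$ such that

$$\hat P(E)\le2P(E)+\varepsilon\quad\text{and}\quad P(E)\le2\hat P(E)+\varepsilon \tag{3}$$

for all events $E$ that involve at most four targets.

**Proposition 2.** *Let $h=\lceil\log_2(1/\varepsilon)\rceil$. Given $k$ pairs of targets with average excess $\kappa$ under $\hat P$, one can construct a strategy with budget $k(h+1)(h+2)$ and error $O(h(\kappa+\varepsilon))$.*

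Proof: Assign each target to the pair $(a,b)$ over which its $\hat P$-excess is smallest. Let $i\in\{0,\dots,h\}$ be the least integer for which this excess is at most $2^i\varepsilon$. The targets with the same $(a,b,i)$ form a list, which we sort by increasing $\hat P(\sigma_v=\sigma_b\ne\sigma_a)$. By (3), their true excesses are at most $\theta=3\cdot2^i\varepsilon$.

If $u$ precedes $v$, then $\hat P(\mathrm{inv}(u,v))\le\hat P(\mathrm{inv}(v,u))$. By (2) and (3) the smaller of these is at most $2\theta+\varepsilon$. Hence $P(\mathrm{inv}(u,v))\le5\theta$.

For each list, query $a$ and $b$. If they agree, predict their label on the whole list. Otherwise repeat the following step up to $h$ times. Query the median $u$ of the unresolved part of the list. If $\sigma_u=\sigma_a$, predict $\sigma_a$ for $u$ and the unresolved vertices before it. If not, predict $\sigma_b$ for $u$ and those after it. At most an $\varepsilon$ fraction of the list stays unresolved, and there we predict $\sigma_a$.

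The medians queried while a given $v$ is unresolved come from a fixed set of at most $h$ vertices. If $v$ is resolved wrongly, then either $\sigma_v\ne\sigma_a=\sigma_b$, or $v$ is inverted with one of these vertices. This has probability at most $(1+5h)\theta$. The average of $\theta$ over the targets is at most $3\varepsilon+6\kappa$. ■

With $\hat P=P$ this is the second part of Theorem 1.

Proof of Theorem 2: By the Chernoff bound and a union bound over $O(n^4)$ events, the empirical distribution $\hat P$ satisfies (3) with probability at least $1-\delta$. By Theorem 1, some $k=\lfloor B\lambda^C\rfloor$ pairs then have average $\hat P$-excess at most $\kappa_0=2\varepsilon\lambda^C+\varepsilon$.

Start with the empty family, counting its average excess as $1$. Repeatedly add the pair that lowers the average $\hat P$-excess most. While the current value exceeds $\kappa_0$, one of the $k$ pairs above removes at least a $1/k$ fraction of the difference. After $k\lceil\ln(1/\varepsilon)\rceil$ steps, or when all pairs are used, the value is at most $\kappa_0+\varepsilon$. Now apply Proposition 2. ■

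*Remark 1.* Theorem 1 fails if external fields of both signs are allowed. Take a binary tree of depth $r$ whose root is labeled $-1$. A child of a $-1$ vertex is $-1$ with probability $1/4$, and a child of a $+1$ vertex is $+1$. This is a limit of ferromagnets with fields. Let the leaves be the targets.

Exploring the $-1$ vertices with $2r^2$ queries reveals all labels, except with probability at most $e^{-r^2/4}$. However, a leaf has excess at least $4^{-r}/2$ over any two other leaves. So $2^{r-2}$ pairs of targets still have average excess at least $4^{-r-1}$.

## 4 Inequalities for mixed boundary conditions

For $M\subseteq W\subseteq V$, the *pattern* $M$ on $W$ is the event that the labels are $-1$ on $M$ and $+1$ on $W\setminus M$. Let $p_W(M)$ be its probability. For disjoint $A,A'\subseteq W$ put

$$f_W(M)=\ln\frac{p_W(\emptyset)}{p_W(M)},\qquad I_W(A,A')=f_W(A)+f_W(A')-f_W(A\cup A').$$

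The function $f_W$ is submodular by (1), and $f_W(M)=f_W(W\setminus M)$. Hence $f_W\ge0$, $I_W\ge0$ and $I_W(M,W\setminus M)=2f_W(M)$.

We write $v$ for $\{v\}$, and use $+$ and $-$ for adding and removing a vertex. Let

$$\omega(v\mid A)=\frac{P_A(\sigma_v=-1)}{P_A(\sigma_v=+1)}.$$

These odds are at most $1$, are non-increasing in $A$, and vanish for $v\in A$. For $v\in W$ we have $\omega(v\mid W-v)=e^{-f_W(v)}$.

**Proposition 3.** *Let $A,A',A''$ be disjoint subsets of $W$.*

*(a) $I_W(A\cup A',A'')\ge I_W(A,A'')+I_W(A',A'')$.*

*(b) For $u\notin W$ let $\pi(M)$ be the probability of $\sigma_u=+1$ given the pattern $M$ on $W$. Let $\gamma(M)=1-\pi(M)/\pi(\emptyset)\in[0,1)$. Then $\gamma(A\cup A')\ge\gamma(A)+\gamma(A')$.*

Proof: Take four copies $\sigma^1,\dots,\sigma^4$ of the model, and the orthogonal vectors

$$r_1=(1,1,1,1),\quad r_2=(1,1,-1,-1),\quad r_3=(1,-1,1,-1),\quad r_4=(-1,1,1,-1).$$

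Let $\xi_v\in\mathbb R^4$ have coordinates $\frac12r_j\cdot(\sigma_v^1,\dots,\sigma_v^4)$. The joint weight of the copies is $\exp(\sum J_{uv}\,\xi_u\cdot\xi_v)$. The sixteen values of $\xi_v$ are the vectors $\pm2e_j$ and the eight sign vectors whose coordinates have product $+1$. Every monomial in the coordinates has a non-negative sum over these values.

Partition $W$ into $A_1,\dots,A_4$ and fix $\xi_v=2e_j$ for $v\in A_j$. Expand the exponential and sum over the vertices outside $W$. All terms are non-negative. The four copies see the patterns $A_4$, $A_3$, $A_2$ and $W\setminus A_1$.

Replacing $2e_4$ by $-2e_4$ on $A_4$ only changes the signs of some terms. The patterns become $\emptyset$, $A_3\cup A_4$, $A_2\cup A_4$ and $A_2\cup A_3$. Therefore

$$p_W(\emptyset)\,p_W(A_3\cup A_4)\,p_W(A_2\cup A_4)\,p_W(A_2\cup A_3)\le p_W(A_2)\,p_W(A_3)\,p_W(A_4)\,p_W(A_2\cup A_3\cup A_4),$$

which is (a).

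For (b) use the first boundary condition with $A_1=\emptyset$, $A_2=A$ and $A_3=A'$. The same expansion shows that the first coordinate of $\xi_u$ has non-negative mean. With $m=2\pi-1$ this says

$$m(A_4)+m(A')+m(A)+m(W)\ge0 .$$

Since $m(W\setminus M)=-m(M)$, we get $\pi(A)+\pi(A')\ge\pi(\emptyset)+\pi(A\cup A')$. ■

The third of the following consequences says that each new observation can substantially help only a bounded number of already observed vertices.

**Proposition 4.** *(i) $\sum_{v\in W\setminus M}I_W(v,M)\le2f_W(M)$.*

*(ii) $I_W(A,A')$ does not increase when $W$ is enlarged.*

*(iii) For all sets $W$ and $S$,*

$$\sum_{v\in W}\Big(1-\frac{\omega(v\mid (W-v)\cup S)}{\omega(v\mid W-v)}\Big)\le|S| .$$

Proof: Part (i) follows from Proposition 3(a).

For $u\notin W$ and $M\subseteq W$ we have $f_{W+u}(M)=f_W(M)-\ln(1-\gamma(M))$. Proposition 3(b) gives $1-\gamma(A\cup A')\le(1-\gamma(A))(1-\gamma(A'))$, and (ii) follows.

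Adding $u$ multiplies $\omega(v\mid W-v)$ by $1-\gamma(v)$, and $\sum_v\gamma(v)\le\gamma(W)\le1$. For (iii), add the vertices of $S\setminus W$ one at a time and use $1-\prod_i(1-\gamma_i)\le\sum_i\gamma_i$. Each $v\in S\cap W$ contributes $1$ to the sum. ■

**Proposition 5.** *Let $|W|\ge2$, and let all distances in $W$ be at most $\delta$.*

*(a) If every pattern on $W$ has probability at least $q$, then $q^4\le(2\delta)^{|W|}$.*

*(b) If $t$ patterns, each of probability at least $q$, together separate all pairs in $W$, then $q^{2t}\le(2\delta)^{|W|}$.*

*Both statements also hold for Ising limits.*

Proof: For distinct $u,v\in W$ we have $\omega(v\mid W-v)\le\omega(v\mid u)\le2\delta$. Thus $\sum_vf_W(v)\ge|W|\ln(1/(2\delta))$.

(a) Let $M$ maximize $f_W$. For $v\notin M$ we have $f_W(M+v)\le f_W(M)$, that is, $f_W(v)\le I_W(v,M)$. The complement of $M$ is also a maximizer. Applying Proposition 4(i) to both gives $\sum_vf_W(v)\le4f_W(M)\le4\ln(1/q)$.

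(b) Start from the partition $\{W\}$ and refine it by each pattern in turn, ending with singletons. Refining by $M$ increases the sum of $f_W$ over the parts $X$ by

$$\sum_XI_W(X\cap M,X\setminus M)\le I_W(M,W\setminus M)\le2\ln(1/q).$$

Here we used Proposition 3(a) in both arguments. So $\sum_v f_W(v)\le 2t\ln(1/q)$.

The inequalities pass to limits by continuity. ■

## 5 Proof of Theorem 1

The main step is to find one pair that serves many vertices.

**Proposition 6.** *Let $U\ne\emptyset$, $|S|\le B$ and $0<\varepsilon\le1$. Suppose that $\omega(v\mid S)\le\varepsilon$ for all $v\in U$. Let $\lambda\ge\log_2(4B/\varepsilon)$ be an integer. Then there are $a,b\in U$ such that at least $|U|/(B\lambda^C)$ vertices $v\in U$ have $\mathrm{exc}(v;a,b)\le\varepsilon\lambda^C$.*

Proof of Theorem 1: We may take the strategy to be deterministic. Some leaf of its decision tree has conditional error at most $\varepsilon$. Let $S$ be the set queried on the way to this leaf. By monotonicity and symmetry, each value of $\sigma_v$ has conditional probability at least $P_S(\sigma_v=-1)$ there. Hence the average of $\omega(v\mid S)$ over the targets is at most $2\varepsilon$.

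Put $\varepsilon_i=\min(1,2^i\varepsilon)$. Let $U_i$ consist of the targets for which $i\geq 0$ is the least index with $\omega(v\mid S)\le\varepsilon_i$. There are at most $\lambda$ classes, and the average of $\varepsilon_i$ over the targets is at most $5\varepsilon$.

Apply Proposition 6 with $\varepsilon_i$ repeatedly to what remains of $U_i$, removing the vertices served each time. After $\lceil B\lambda^C\ln(1/\varepsilon)\rceil$ steps at most $\varepsilon|U_i|$ vertices remain. The pairs found have average excess at most $5\varepsilon\lambda^C+\varepsilon$. ■

We prove Proposition 6 by finding a large subset of $U$ whose vertices determine each other without the help of $S$. Call $X$ *$(m,\theta)$-redundant* if, in every $W\subseteq X$ of size $m$, at least $3m/4$ vertices satisfy $\omega(v\mid W-v)\le\theta$.

We use two known results.

- A symmetric submodular function $f$ on $W$ has a Gomory–Hu tree [8, 7]. This is a tree on $W$ in which each side of every edge $uv$ minimizes $f$ among the sets that separate $u$ from $v$.
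- A family of subsets of an $m$-set that shatters no set of size greater than $s$ has at most $\sum_{i\le s}\binom mi\le(2m)^s$ members (Sauer's lemma [22]).

**Proposition 7.** *Let $X\ne\emptyset$ be $(m,\theta)$-redundant, with $m\ge8$. Then there are $a,b\in X$ such that at least $|X|/m^4$ vertices $v\in X$ have $\mathrm{exc}(v;a,b)\le(2m)^{64}\theta$.*

Proof: We may assume $|X|\ge m^2$ and $\theta\le(2m)^{-64}$, since otherwise any pair will do. Let $\Lambda=\ln(1/\theta)$.

*Every $W\subseteq X$ of size $m$ contains two vertices at distance at most $m\theta^{1/4}$.* Choose a partition of $W$ that minimizes the sum of $f_W(Z)-\Lambda/2$ over its parts $Z$. The trivial partition has a negative value. By redundancy, the partition into singletons has a positive value. So some part $Z$ has at least two vertices.

By minimality, $I_W(v,Z-v)\ge\Lambda/2$ for every $v\in Z$. Proposition 4(ii) then gives $f_Z(v)\ge\Lambda/4$.

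For $u\in Z$ let $\Sigma(Z,u)=\sum_{v\in Z-u}\omega(v\mid Z-v)$, which is at most $m\theta^{1/4}$. Suppose $|Z|\ge3$. For $v\in Z-u$ put $\omega_v'=\omega(v\mid Z-u-v)$, and write $\omega(v\mid Z-v)=(1-\gamma_v)\omega'_v$. By Proposition 4(iii), $\sum_v\gamma_v\le1$. If $w$ maximizes $\omega'_w$, then

$$\sum_{v\ne w}\gamma_v\omega'_v\le(1-\gamma_w)\omega'_w .$$

This says that $\Sigma(Z-u,w)\le\Sigma(Z,u)$. Repeating the step, we reach two vertices $u,v$ with $d(u,v)\le\omega(v\mid u)\le m\theta^{1/4}$.

It follows that fewer than $m$ balls of radius $m\theta^{1/4}$ cover $X$. So some $Y\subseteq X$ has $|Y|\ge|X|/m\ge m$ and diameter at most $\delta=2m\theta^{1/4}$. Note that $2\delta\le\theta^{1/8}$ and $m\delta\le1/2$.

*Every $W\subseteq Y$ of size $m$ contains distinct $v,a,b$ with $\mathrm{exc}(v;a,b)\le(2m)^{64}\theta$.* More than half of the vertices of a Gomory–Hu tree for $f=f_W$ have degree at most two. One of them, $v$, has $f(v)\ge\Lambda$. Let $a,b$ be its neighbors. If $v$ is a leaf, let $b$ be any third vertex.

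Let $M$ contain $v$ but neither $a$ nor $b$, and let $A$ be the side of the edge $va$ that contains $a$. Symmetry and submodularity give

$$f(M\setminus A)+f(A\setminus M)\le f(M)+f(A).$$

The set $A\setminus M$ separates $a$ from $v$, so $f(A\setminus M)\ge f(A)$. Hence $f(M\setminus A)\le f(M)$. If $v$ has degree two, remove the side of $b$ in the same way. Only $v$ remains, so $f(M)\ge f(v)\geq\Lambda$. Since $p_W(\emptyset)\le 1/2$, we get

$$\mathrm{exc}(v;a,b)\le\sum_{M:\,f(M)\ge\Lambda}e^{-f(M)}. \tag{4}$$

It remains to count the sets $M$. We have $p_W(\emptyset)\ge(1-m\delta)/2\ge1/4$. Let $F\ge\Lambda$, and suppose the sets with $f(M)\le F$ shatter $Z$. Then every pattern on $Z$ has probability at least $e^{-F}/4$, and Proposition 5(a) gives $|Z|\le32(F+2)/\Lambda$.

By Sauer's lemma and $\Lambda\ge64\ln(2m)$, at most $(2m)^{32}e^{(j+3)/2}$ sets have $f(M)\le\Lambda+j+1$. So the right side of (4) is at most

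$$(2m)^{32}\,\theta\sum_{j\ge0}e^{(j+3)/2-j}\le(2m)^{64}\theta .$$

Finally, a uniformly random ordered triple of distinct vertices of $Y$ satisfies this bound with probability at least $m^{-3}$. Thus some pair $(a,b)$ serves at least $(|Y|-2)/m^3$ other vertices. It also serves $a$ and $b$, which gives at least $|X|/m^4$ in total. ■

The next proposition produces redundant sets. If the vertices of $X$ can be flipped together at small cost, then most of them hardly depend on the conditioning set $T$, however large $T$ is.

**Proposition 8.** *Let $X$ and $T$ be disjoint, and let $t,u$ be vertices with $P_T(\sigma_u=-1)\ge q>0$. Suppose that every $v\in X$ satisfies*

$$\omega(v\mid T+t)\le\theta\qquad\text{and}\qquad P_T(\sigma_v=-1\mid\sigma_u=-1)\ge1/K .$$

*Then $X$ is $(m,2(eK)^{16}\theta)$-redundant for every $m\ge\max(8,\ln(1/q))$.*

Proof: Let $W\subseteq X$ have size $m$, and let $Z=W\cup T$. By positive association, all of $W$ is labeled $-1$ with $P_T$-probability at least $qK^{-m}$. Thus $f_Z(T)=f_Z(W)\le m\ln(eK)$.

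By Proposition 4(i), all but $m/8$ vertices $v\in W$ have $I_Z(v,T)\le16\ln(eK)$. By Proposition 4(iii) with $S=\{t\}$, all but one have $\omega(v\mid Z-v)\le2\theta$.

Given that $W-v$ is labeled $+1$, the odds of $\sigma_v=-1$ can only increase if we also condition on all of $T$ being $-1$. Hence

$$\omega(v\mid W-v)\le e^{f_Z(T)-f_Z(T+v)}=e^{I_Z(v,T)}\,\omega(v\mid Z-v),$$

and the claim follows. ■

Proof of Proposition 6: We may assume $\varepsilon\le(10^4\lambda^2)^{-4}$, since otherwise $\varepsilon\lambda^C\ge1$. In particular $S\ne\emptyset$. List $S$, with repetitions, as $s_1,\dots,s_{B'}$, where $B'<2B$ is a power of two. Put $S_j=\{s_1,\dots,s_j\}$ and $\eta=1/(2\lambda)$.

We classify each $v\in U$ by how the odds $\omega_j=\omega(v\mid S_j)$ fall from $\omega_0=1$ to $\omega_{B'}\le\varepsilon$. Let $j$ be the first index with $\omega_j\le2\varepsilon$. If $\omega_{j-1}>16\varepsilon$, we say that $v$ *jumps at $j$*.

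Otherwise write $[j-1,B']$ as a concatenation of at most $\lambda$ dyadic intervals. Since $(1-\eta)^\lambda\ge1/2$, the odds are multiplied by at most $1-\eta$ across one of them. The first such interval $[i,i+r]$ satisfies

$$\varepsilon\le\omega_i\le16\varepsilon\qquad\text{and}\qquad\omega_{i+r}\le(1-\eta)\omega_i. \tag{5}$$

We say that $v$ *drifts on* $[i,i+r]$.

Give each jump class weight $r=1$, and each drift class weight equal to its length $r$. The total weight is at most $4B\lambda$. So some class $Y$, of weight $r$, has $|Y|\ge r|U|/(4B\lambda)$.

It now suffices to find $X\subseteq Y$ with $|X|\ge|Y|/(r\lambda^C)$ to which Proposition 8 applies with $\theta\le16\varepsilon$, $K\le\lambda^C$ and $q\ge\varepsilon/\lambda^C$. We can then take $m=O(\lambda)$ and finish by Proposition 7.

*The class $Y$ jumps at $j$.* Take $X=Y$, $T=S_{j-1}$ and $t=s_j$. Let $u\in Y$ minimize $P_T(\sigma_t=\sigma_u=-1)$. For $v\in Y$, the first factor on the left side of Proposition 1 is then the smaller one, so it is at most $2\varepsilon$.

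Also $P_T(\sigma_t=1,\sigma_u=-1)\le2\varepsilon$. Hence $P_T(\sigma_u=-1,\sigma_v=1)\le4\varepsilon$, while $P_T(\sigma_u=-1)\ge8\varepsilon$. So we can take $K=2$ and $q=\varepsilon$.

*The class $Y$ drifts on $[i,i+r]$.* Let $k=16r\lambda$. If $|Y|<2k$, take $T=S_i$ and let $X$ be a single vertex $u=t$.

Otherwise let $v,u_1,\dots,u_{k-1}$ be uniformly random distinct vertices of $Y$. Put $T_j=S_i\cup\{u_1,\dots,u_j\}$ and

$$\Delta_j=\omega(v\mid T_{j-1})-\omega(v\mid T_j)\in[0,16\varepsilon].$$

Apply Proposition 4(iii) to the sets $T_{k-1}+v$ and $S_{i+r}\setminus S_i$. At most $2r/\eta=k/4$ terms exceed $\eta/2$. By symmetry and (5), with probability at least $3/4$,

$$\omega(v\mid T_{k-1})\le\frac{1-\eta}{1-\eta/2}\,\omega(v\mid S_i)\le(1-\eta/2)\,\omega(v\mid S_i).$$

Therefore

$$\mathbf E\sum_j\Delta_j\ge3\eta\varepsilon/8. \tag{6}$$

We show that small decrements account for little of this. Fix $v$ and the unordered set $R=\{u_1,\dots,u_j\}$. Let $Z=T_j+v$ and $w(M)=e^{-f_Z(M)}$. If $u_j=u$, then

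$$\Delta_j=\frac{w(\{u,v\})-w(u)w(v)}{1+w(u)}\le16\varepsilon\,w(v)\big(e^{I_Z(u,v)}-1\big). \tag{7}$$

By Proposition 4(i), $\sum_{u\in R}I_Z(u,v)\le2f_Z(v)$. So at most four $u\in R$ have $I_Z(u,v)\ge f_Z(v)/2$. For the others we use $e^I-1\le Ie^I$ and $w(v)\le16\varepsilon$. Their bounds in (7) add up to at most

$$32\varepsilon\sqrt{w(v)}\,\ln(1/w(v))\le96\,\varepsilon^{5/4}.$$

Let $\alpha=1/(400\lambda^2)$, so that $96\varepsilon^{5/4}\le4\alpha\varepsilon$. Since $u_j$ is uniform in $R$,

$$\mathbf E\big[\Delta_j;\ \Delta_j<\alpha\varepsilon\big]\le8\alpha\varepsilon/j .$$

As $1+\ln k\le3\lambda$, these terms add up to at most $24\lambda\alpha\varepsilon\le\eta\varepsilon/8$. By (6), $\sum_j\Pr(\Delta_j\ge\alpha\varepsilon)\ge\eta/64$.

Hence we can fix $j$ and $u_1,\dots,u_j$ so that the set $X$ of remaining vertices $v$ with $\Delta_j\ge\alpha\varepsilon$ has size at least $\eta|Y|/(128k)$. Take $T=T_{j-1}$ and $t=u=u_j$. For $v\in X$, the equality in (7) gives

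$$P_T(\sigma_u=\sigma_v=-1)=w(\{u,v\})\,P_T(\sigma_u=\sigma_v=1)\ge\alpha\varepsilon/4 .$$

Since $P_T(\sigma_u=-1)\le16\varepsilon$, we can take $K=64/\alpha$ and $q=\alpha\varepsilon/4$. ■

## 6 Proof of Theorem 3

Any two points lie in a plane, so it suffices to treat the plane. The idea is that about $k\ln k$ moved copies of one boundary separate all points of a $k\times k$ grid, which Proposition 5(b) forbids.

Let $D_r$ be the disc of radius $r$ about the origin. Let $g$ be a uniformly random rotation about the origin, followed by a translation that is uniform in $D_3$.

**Proposition 9.** *Let $s:\mathbb R^2\to\{-1,+1\}$ be measurable, with average over $D_1$ at most $2/3$ in absolute value. If $y,z\in D_1$ and $0<\rho=|y-z|\le1$, then $\Pr(s(gy)\ne s(gz))\ge\rho/576$.*

Proof: Independent uniform points $x,x'\in D_1$ have $s(x)\ne s(x')$ with probability at least $1/4$. Join them by a zigzag of $2\lceil1/\rho\rceil\le4/\rho$ steps of length $\rho$. The steps make alternately the angles $\pm\phi$ with $x'-x$, where $\phi$ depends only on $|x'-x|$. The zigzag stays in $D_2$.

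The pair $(x,x'-x)$ has density at most $1/\pi^2$, and $x'-x\in D_2$. So the starting point and direction of each step have density at most $4/\pi$, with respect to area times the uniform law on directions. For the step from $gy$ to $gz$ this density equals $1/(9\pi)$ on $D_2$. Hence each step changes sign with probability at most $36\Pr(s(gy)\ne s(gz))$. A union bound finishes the proof. ■

Proof of Theorem 3: Take a measurable version of $\sigma$, and let $A_r(x)$ be its average over $x+D_r$. Such averages are $L^1$ limits of averages over finite sets. Put

$$\delta(r)=\sup_{|x|\le16r}d(0,x),\qquad p(r)=P(|A_r(0)|\le1/2).$$

We have $\mathbf E|A_r(x)-\sigma_x|\le2\delta(r)$. Hence $p(r)\le4\delta(r)$, and both tend to $0$ with $r$.

The function $A_r$ is $(2/r)$-Lipschitz. Considering points spaced at most $r/4$ apart on the segment from $x$ to $y$, we get

$$P\big(A_r(x),A_r(y)\text{ are both}>\tfrac12\text{ or both}<-\tfrac12\big)\ge1-\Big(\frac{4|x-y|}r+2\Big)p(r). \tag{8}$$

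In particular, $p(r)=0$ implies $d(x,y)\le4\delta(r)$ for all $x,y$.

Suppose that the field is not constant. Then $p(r)>0$ for all small $r$. So there is a sequence $r\to0$ along which $p(r')\le2p(r)$ for all $r'\le r$. For each such $r$ we take $r$ as the unit of length, and write $p$ and $\delta$ for $p(r)$ and $\delta(r)$. Put

$$A=A_{\sqrt p},\qquad\mathcal E=\{|A_1(0)|\le1/2\},\qquad\iota=\int_{D_4}(1-|A(x)|)\,dx .$$

Let $\nu$ be the law of $\sigma\circ g$ given $\mathcal E$, where $g$ is independent of $\sigma$. By invariance, $\nu\le P/p$. After passing to a subsequence, one of the following two cases holds.

*Case 1: $\mathbf E[\iota\mid\mathcal E]\to0$.* Let $s$ be the sign of $A$, with $s=1$ where $A=0$. Its average over $D_1$ differs from $A_1(0)$ by at most $\iota/\pi+2\sqrt p$. So, given $\mathcal E$, Proposition 9 applies to $s$ with probability tending to $1$.

Let $W$ be a $k\times k$ grid with spacing $1/(2k)$, centered at the origin, and let $t=\lceil6000k\ln k\rceil$. Fix $k$ so large that $k^2>12t$. Eventually, under $\nu$, the signs $s$ separate each pair in $W$ with probability at least $1/(1200k)$. Hence $t$ independent samples separate all pairs with probability at least $1-1/k$.

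The variable $H=\sum_{y\in W}(1-|A(y)|)$ has $\nu$-mean at most $k^2\mathbf E[\iota\mid\mathcal E]$, which tends to $0$. By a union bound, there are labelings $x^1,\dots,x^t$ of $W$ that separate all pairs and satisfy

$$\nu(s|_W=x^i,\ H\le1)\ge2^{-k^2}/(4t). \tag{9}$$

The signs $s$ need not form an Ising limit, so we imitate them by new spins $\tau_y$, $y\in W$. Let $h=\ln(1/p)$ and

$$Q(\tau)=\frac1N\,\mathbf E\exp\Big(h\sum_{y\in W}\tau_yA(y)\Big),$$

where $N$ is the normalizing constant. The law $Q$ is an Ising limit. To see this, approximate each $A(y)$ by a finite average and join $\tau_y$ to the points in it by non-negative interactions. Jensen's inequality and $\mathbf E|A(y)|\ge1-2\delta$ give the lower bound in

$$e^{hk^2(1-2\delta)}\le N\le2^{k^2}e^{hk^2}.$$

Let $y,z\in W$. By the choice of scale, the event in (8) for $A(y)$ and $A(z)$ fails with probability at most $12\sqrt p$. When it holds and $\tau_y\ne\tau_z$, the exponent in $Q$ is at most $h(k^2-3/2)$. Therefore, eventually,

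$$Q(\tau_y\ne\tau_z)\le2^{k^2}p^{-2\delta k^2}\big(12\sqrt p+p^{3/2}\big)\le\tfrac12p^{1/3}.$$

On the event in (9), the exponent for $\tau=x^i$ is at least $h(k^2-1)$. Since $P\ge p\nu$, we get $Q(x^i)\ge c_kp^2$, where $c_k>0$ depends only on $k$. Proposition 5(b) now gives $(c_kp^2)^{2t}\le p^{k^2/3}$. This is false for small $p$, because $k^2>12t$.

*Case 2: $\mathbf E[\iota\mid\mathcal E]\ge\theta$ for a fixed $\theta>0$.* Here the two labels are finely interleaved, and we show that this produces too many patterns. In this case the positive constants $c,c',C$ may depend on $\theta$.

Let $\nu'$ be the law of $\sigma\circ g$ given $\mathcal E$ and $\iota\ge\theta/2$. Since $\iota\le16\pi$, we have $\nu'\le CP/p$. Let $\zeta$ and $\zeta'=\sigma'\circ g'$ be independent samples from $\nu'$.

Let $\varphi$ be the function $\zeta1_{D_7}$ minus its moving average over discs of radius $\sqrt p$. It is supported in $D_8$, and $|\varphi|\le2$. Averaging is self-adjoint and $g^{-1}D_4\subseteq D_7$, so

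$$\int\zeta\varphi\ge\iota\ge\theta/2 . \tag{10}$$

Let $\Phi(\rho)$ be the mean of $|\hat\varphi|^2$ on the circle of radius $\rho$, where $\hat\varphi$ is the Fourier transform. The definition of $\varphi$ gives $\Phi(\rho)\le Cp\rho^2$. The bound $|J_0(a)|\le a^{-1/2}$ for the Bessel function gives

$$\Phi(\rho)=\iint\varphi(x)\varphi(y)J_0(\rho|x-y|)\,dx\,dy\le C\rho^{-1/2}.$$

Hence $\sup\Phi\le Cp^{1/5}$.

As a function of the translation in $g'$, the integral $\int\zeta'\varphi$ is a convolution of $\sigma'1_{D_{11}}$ with a rotated copy of $\varphi$. We apply Plancherel's identity and then average over the rotation. This gives

$$\mathbf E\Big(\int\zeta'\varphi\Big)^2\le Cp^{1/5}.$$

Compare this with (10). By Chebyshev's inequality, except with probability $Cp^{1/5}$, the fields $\zeta$ and $\zeta'$ differ on at least a fixed fraction $\theta_1\in(0,1)$ of $D_8$.

Choose $m=\lceil\theta_1^{-1}\ln(1/p)\rceil$ independent uniform points in $D_8$. The two fields agree at all of them with probability at most $Cp^{1/5}$. Fix a set $W$ of $m$ points for which this bound holds.

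The patterns on $W$ with $\nu'$-probability at least $2^{-m-1}$ carry at least half of the mass. By the Cauchy–Schwarz inequality, their number is at least $cp^{-1/5}$, which is exponential in $m$. By Sauer's lemma they shatter a set $Z$ of size at least $c'm$.

Each of these patterns has $P$-probability at least $cp2^{-m}\ge e^{-3m}$, and so does every pattern on $Z$. Proposition 5(a) gives $c'm\ln(1/(2\delta))\le12m$. This is false for small $\delta$. ■

## 7 Conclusion

We have shown that, for zero-field ferromagnets on any graph, the tradeoff between queries and error is governed by covering the correlation metric with geodesics. This holds up to factors polylogarithmic in $B/\varepsilon$ (Theorem 1). Binary search along those geodesics is near-optimal in the same sense and can be learned from samples (Theorem 2). We have also shown that the continuous chain has no isotropic counterpart in higher dimensions (Theorem 3).

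We did not optimize the exponent $C$, and it is large. It would be interesting to remove the dependence on $\log B$, which would make Theorem 1 informative at small constant error, and to lose only a constant factor in the error. Another open question is whether Theorem 3 survives without rotations: must a translation invariant Ising limit that is continuous in probability depend on only one linear coordinate?
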